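# Reversing the Question Order Identifies Self-Censoring Models with Effects between Missingness Indicators under Completeness

Claude

*Autonomous unpublished manuscript*

*Abstract:* Luo and Geng (2025) observed that two self-censored outcomes are no longer identified once one missingness indicator affects the other, and restored identification with a third outcome. We ask whether varying the order of the questions can replace the extra outcome. We consider $K$ outcomes whose joint density is positive and unaffected by the order. Each response probability is bounded away from zero and one, and may depend arbitrarily on its own outcome, all earlier missingness indicators, and the order. If a random part of the sample answers in reverse order, the full law is identifiable exactly when, for every outcome, the other outcomes form a complete shadow variable. A set of orders has this property for all laws if and only if it asks every pair of questions both ways round. When response also depends on the answers recorded at the previous $m$ questions, $12m+2$ orders suffice for every $K\ge 2m+1$. When the first nonresponse ends the interview, completeness alone requires $K$ orders. This number falls to order $\log\log K$ if every outcome has a complete shadow set of fixed size $s\ge2$.

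*Key words and phrases:* Missing not at random, Question order, Self-censoring, Shadow variable

## 1. Introduction

In their discussion of Nabi et al. (2025), Luo and Geng (2025) study missing data directed acyclic graphs (m-DAGs) in which each outcome may affect its own missingness. They show that two associated binary outcomes identify each other's missingness mechanisms when the indicators do not affect one another. They then exhibit two colliders that destroy identification, $R_1\to R_2\leftarrow L_2^{(1)}$ and its mirror image $R_2\to R_1\leftarrow L_1^{(1)}$. Their remedy for the first is an additional baseline or follow-up outcome.

In a questionnaire, the investigator decides which of the two colliders occurs, because a refusal can influence only later questions. One can therefore field both unidentified graphs on the same population. In this paper, we ask what this achieves, and how many versions of a questionnaire with $K$ items are needed. In the basic model the answer is two, for every $K$ and for discrete or continuous outcomes, even if the two versions have unrelated missingness mechanisms.

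Self-censoring prevents identification unless further conditions are imposed (Nabi et al., 2020). Ma et al. (2003) add fully observed auxiliary variables, and d'Haultfœuille (2010) assumes that such a variable is complete. The closest result to ours is that of Li et al. (2023), who identify the law of $K$ self-censored outcomes under completeness. Their model requires each indicator to be independent of the other outcomes given its own outcome and all other indicators, which excludes the colliders above. We allow all such colliders and need no stronger completeness condition. Wang et al. (2026) and Díaz (2026) study sequential self-censoring with a single order of measurement. Randomized orders are a classical tool for measuring context effects (Schuman and Presser, 1981), and Manski and Molinari (2008) study how skip patterns affect bounds under nonresponse. To our knowledge, the order has not been used to identify self-censoring.

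We first let response depend on earlier indicators, then also on earlier answers, and finally consider break-off. Complete proofs are in the Supplementary Material that follows the references.

## 2. Identification in Self-Censoring m-DAGs with Randomized Order

Let $V=\{1,\dots,K\}$ index the items, with $K\ge2$. We write $L_k$ for the potential outcome $L_k^{(1)}$, which is recorded exactly when $R_k=1$. The *target law* of $L=(L_1,\dots,L_K)$ has density $p$ with respect to a product $\mu_1\times\dots\times\mu_K$ of $\sigma$-finite measures. We write $L_A$ for a subvector and $L_{-k}$ for all outcomes but $L_k$.

A *design* $\Sigma$ is a nonempty set of orderings of $V$. Each respondent is randomized to one order $\sigma\in\Sigma$, which is recorded, and each order has positive probability. A *specification* consists of $p$ and one missingness mechanism for each order. It determines the *full law* of $(L,R)$ in every arm. A quantity is identifiable at a specification if all specifications in the model with the same observed laws give it the same value.

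We call $L_T$ *complete* for $L_k$ if every bounded $g$ with $E\{g(L_k)\mid L_T\}=0$ vanishes almost surely. Expectations refer to $p$ throughout. Our main condition is

$$
L_{-k}\text{ is complete for }L_k,\qquad k=1,\dots,K. \tag{2.1}
$$

For binary outcomes, (2.1) says only that no outcome is independent of the rest.

### 2.1 Identification without Effect of Earlier Answers

**Assumption 1.** (i) The density $p$ is positive and is the same in every arm. (ii) In arm $\sigma$, given $L$ and the indicators $h$ of the items asked before $k$, the probability that $R_k=1$ is a function $\pi_k^\sigma(L_k;h)$. (iii) These functions are bounded away from zero and one.

Assumption 1 allows every edge from an earlier indicator to a later one, and imposes no relation between the mechanisms of different arms. The complete-case density in each arm is proportional to $p$ times a product of univariate functions. Hence (2.1) holds if and only if it holds among complete cases, which is the condition of Li et al. (2023) restricted to bounded functions. For two binary outcomes, it is the odds ratio condition in Lemma 1 of Luo and Geng (2025).

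```
   (a) order (1,2)          (b) order (2,1)

    L1 ------ L2             L1 ------ L2
    |         |              |         |
    v         v              v         v
    R1 -----> R2             R1 <----- R2
```

Figure 1: Two unidentified m-DAGs that are jointly identifiable under (2.1).

Consider first two binary outcomes. In Figure 1(a), the shadow variable equations

$$
\sum_{l_2}\frac{\Pr(l_1,l_2,R_1=R_2=1)}{\pi_2(l_2;1)}=\Pr(l_1,R_1=1),\qquad l_1=0,1,
$$

determine $\pi_2(\cdot\,;1)$ under (2.1), and hence $p(l_2\mid l_1)$. Figure 1(b) gives $p(l_1\mid l_2)$ in the same way. The two conditional laws determine a positive joint law (Besag, 1974).

Extending this argument directly would take $K$ orders, one ending with each item. An item that is never last may be independent of its predecessors in every arm, even though (2.1) holds. Nevertheless, two orders are enough.

**Theorem 1.** *Suppose that Assumption 1 holds.*

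*(i) Let $\Sigma$ ask every pair of items in both relative orders, as an order and its reverse do. Then the target laws compatible with the observed laws are exactly*

$$
p'(l)=p(l)\prod_{k=1}^K\{1+g_k(l_k)\},\qquad E\{g_k(L_k)\mid L_{-k}\}=0, \tag{2.2}
$$

*where each $g_k$ is bounded and each $1+g_k-\pi_k^\sigma$ is bounded below by a positive constant. The full law is identifiable if and only if (2.1) holds.*

*(ii) If some pair has the same relative order throughout $\Sigma$, there is a specification satisfying (2.1) whose target law is not identifiable. Its outcomes are binary, except that one has four levels when $K=3$.*

When (2.1) fails, small perturbations of the form (2.2) are invisible under every design (Lemma S3). Thus the reversed questionnaire identifies every specification that all $K!$ orders together could identify.

The proof rests on a sign argument. Any competing target law equals $p\prod_k(1+g_k)$, with the same functions $g_k$ in every arm. Respondents who omit only item $k$ do not reveal $E(g_k\mid L_{-k})$, because the omission changes their later response probabilities in an unknown way. They do show that its *sign* depends only on items asked after $k$. If every other item precedes $k$ in some arm, this sign is constant. Since the mean is zero, the function vanishes.

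In longitudinal studies, questions can be reordered only within a wave. The same argument covers this case.

**Corollary 1.** *Under Assumption 1, suppose that the items form waves asked in a fixed sequence, and that $\Sigma$ asks every pair within a wave in both relative orders. The full law is identifiable if, for every $k$, the other outcomes of its own wave and of earlier waves are together complete for $L_k$.*

The identification in Theorem 1 is also regular.

**Proposition 1.** *Suppose that the outcomes take finitely many values, that Assumption 1 and (2.1) hold, and that $\Sigma$ is as in Theorem 1(i). Then the Fisher information of the pooled experiment for $p$ and all response probabilities is nonsingular.*

### 2.2 Identification with Effect of Earlier Answers

A respondent who has just disclosed something sensitive may be less willing to answer the next question. We now allow response to depend on recent answers as well as on the current outcome, as in the selection model of Diggle and Kenward (1994).

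**Assumption 2.** For a given $m\ge1$, Assumption 1 holds, except that $\pi_k^\sigma$ may also depend on the recorded values among the $m$ items asked immediately before $k$.

A recent answer is now no longer a valid shadow variable, and reversal alone does not separate neighbouring items. For $K\ge2m+1$, let $\Sigma_m$ consist of the following orders.

1. The order $(1,\dots,K)$.
2. For each residue $a$ modulo $2m$, the order obtained from $(1,\dots,K)$ by reversing every block $\{i,\dots,i+2m-1\}\subseteq V$ with $i\equiv a$.
3. The images of these $2m+1$ orders under the relabelling $k\mapsto K+1-k$.
4. For each *end item*, meaning $k\le2m$ or $k>K-2m$, two orders that end with $k$ and have disjoint sets of $m$ items immediately before it.

This design has at most $12m+2$ orders, however large $K$ is.

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(i) If $K\ge2m+1$, the conclusions of Theorem 1(i) hold for $\Sigma_m$. If $K\ge m+2$, they hold for any design that contains, for all $j\ne k$, an order beginning with $j$ and ending with $k$.*

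*(ii) If, for some $j\ne k$, no order in $\Sigma$ asks $j$ more than $m$ places before $k$, then the conclusion of Theorem 1(ii) holds.*

It follows that a design guaranteeing identification under (2.1) exists if and only if $K\ge m+2$. The exclusion restriction is supplied by the design: any outcome may influence the response to any other item, provided that it does so only when it was recorded recently.

### 2.3 Identification with Break-off

The preceding proofs use respondents who omit one item and then continue. We next show that these respondents cannot be dispensed with.

**Assumption 3.** Assumption 1 holds along histories without nonresponse, and all items after the first nonresponse are missing.

Let $B_k^\sigma$ be the set of items asked before $k$ in order $\sigma$.

**Theorem 3.** *Suppose that Assumption 3 holds.*

*(i) For any design, the compatible target laws are exactly $p\prod_k(1+g_k)$, where each $g_k$ is bounded and, for every $\sigma\in\Sigma$, $E\{g_k(L_k)\mid L_{B_k^\sigma}\}=0$ and $1+g_k-\pi_k^\sigma$ is bounded below by a positive constant.*

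*(ii) Let $1\le s\le K-1$, and consider the specifications in which each $L_k$ has a complete set of at most $s$ other outcomes. The full law is identifiable at all of them if and only if, for each $k$ and each set $T$ of $s$ other items, some order asks all of $T$ before $k$. Necessity already holds for binary outcomes.*

Families with the property in (ii) are the $(s+1)$-suitable families of Dushnik (1950), whose minimum size is denoted by $N(K,s+1)$. Directly from the definition, $N(K,2)=2$ and $N(K,K)=K$. For fixed $s\ge2$, Spencer (1971) showed that $N(K,s+1)$ lies between two positive constant multiples of $\log\log K$ as $K\to\infty$. Thus condition (2.1) requires $K$ versions of the questionnaire under break-off, against two under intermittent nonresponse.

## 3. Discussion

We have shown that effects between missingness indicators can be handled by design, without an additional outcome. The main substantive requirement is that the order may change who answers, but not what the answers would be. Under Assumption 1 this has a testable implication: all conditional odds ratios among complete cases must agree across arms. Positivity of $p$ also matters. If $L_1=L_2$, neither arm of Figure 1 reveals the outcomes of those who refuse twice.

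Theorems 1 and 3 characterize the successful designs exactly, whereas Theorem 2 does not. For $m\ge1$ and $K\ge2m+1$, part (ii) applied to an adjacent pair shows that at least three orders are needed, and part (i) gives $12m+2$. The minimum remains open, as does efficient estimation with continuous outcomes.

## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 36(2):192–236.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154(1):1–15.

Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Diggle, P. and Kenward, M. G. (1994). Informative drop-out in longitudinal data analysis. *Applied Statistics*, 43(1):49–93.

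Dushnik, B. (1950). Concerning a certain set of arrangements. *Proceedings of the American Mathematical Society*, 1(6):788–796.

Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics*, 79(4):3203–3214.

Luo, S. and Geng, Z. (2025). Discussion on "Causal and counterfactual views of missing data models". *Statistica Sinica*, doi:10.5705/ss.202025.0152.

Ma, W.-Q., Geng, Z., and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *Journal of Multivariate Analysis*, 87(1):24–45.

Manski, C. F. and Molinari, F. (2008). Skip sequencing: a decision problem in questionnaire design. *Annals of Applied Statistics*, 2(1):264–285.

Nabi, R., Bhattacharya, R., and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. In *International Conference on Machine Learning*, pages 7153–7163. PMLR.

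Nabi, R., Bhattacharya, R., Shpitser, I., and Robins, J. M. (2025). Causal and counterfactual views of missing data models. *Statistica Sinica*, doi:10.5705/ss.202023.0382.

Schuman, H. and Presser, S. (1981). *Questions and Answers in Attitude Surveys*. Academic Press.

Spencer, J. (1971). Minimal scrambling sets of simple orders. *Acta Mathematica Academiae Scientiarum Hungaricae*, 22:349–353.

Wang, Y., Liu, Y., and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.

## Supplementary Material

Equalities between functions hold almost everywhere. We treat Assumption 1 as the case $m=0$ of Assumption 2. Since $p>0$, Fubini's theorem gives the usual intersection property:

**(P)** A function of $l$ that is both a function of $l_A$ and a function of $l_B$ is a function of $l_{A\cap B}$.

When one arm is fixed, we drop $\sigma$, and $s<k$ means that $s$ is asked before $k$.

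### S1. Three Lemmas

Let $(p,\pi)$ and $(p',\pi')$ have the same observed laws. Put

$$
W=p'/p,\qquad M_A=E(W\mid L_A)=p'(l_A)/p(l_A).
$$

Let $a_k^\sigma=\pi_k^\sigma/\pi_k'^\sigma$, evaluated at the history without nonresponse. This ratio is bounded away from zero and infinity. Call a set $A$ *detached* if $W/M_A$ is a function of $l_{V\setminus A}$. The sets $\emptyset$ and $V$ are detached.

**Lemma S1.** *Under any of Assumptions 1–3, with $m=0$ under Assumption 3, the following hold.*

*(a) If $A$ is an initial segment of $\sigma\in\Sigma$, then $M_A=\prod_{k\in A}a_k^\sigma$. Moreover, $W/M_A$ depends only on the items outside $A$ and the last $m$ items of $A$.*

*(b) If $k\notin A$ and both $A$ and $A\cup\{k\}$ are detached, then $w_k=M_{A\cup\{k\}}/M_A$ is a function of $l_k$ alone, $E(w_k\mid L_A)=1$, and $W/w_k$ is free of $l_k$. The function $w_k$ is the same for all such $A$.*

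*Proof.* (a) The event that all items of $A$ are recorded with values $l_A$ has observed density $p(l_A)\prod_{k\in A}\pi_k^\sigma$. Equating the two specifications gives the formula for $M_A$. Applying it also to $V$ gives $W/M_A=\prod_{k\notin A}a_k^\sigma$, which has the stated arguments.

(b) The function $w_k$ depends on $l_{A\cup\{k\}}$. It also equals $(W/M_A)/(W/M_{A\cup\{k\}})$, a function of $l_{V\setminus A}$. By (P), it depends on $l_k$ alone. The tower property gives $E(w_k\mid L_A)=1$. Both factors in $W/w_k=M_A\cdot(W/M_{A\cup\{k\}})$ are free of $l_k$. Finally, the ratio of two such functions $w_k$ depends only on $l_k$ and only on $l_{-k}$, so it is constant. The constant is one because both have mean one. ∎

We write $g_k=w_k-1$. If $m=0$, every initial segment is detached, so

$$
a_k^\sigma=w_k,\qquad W=\prod_kw_k,\qquad E(g_k\mid L_{B_k^\sigma})=0\qquad\text{for all }\sigma\in\Sigma. \tag{S1}
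$$

**Lemma S2.** *Under Assumption 1 or 2, suppose that in some arm $a_s=w_s(l_s)$ for all $s$. Then, for each $k$,*

$$
E(g_k\mid L_{-k})=D\,(U-1),\qquad U=\prod_{s>k}u_s, \tag{S2}
$$

*where $D>0$ and each $\log u_s$ is bounded. The function $u_s$ depends only on item $s$ and the $m$ items immediately before it, and does not depend on $l_k$.*

*Proof.* Let $\pi_s$ denote the response probability at the history without nonresponse. For $s>k$, let $\tilde\pi_s$ denote it at the history in which only $k$ is missing. Since $l_k$ is then unrecorded, $\tilde\pi_s$ is free of $l_k$. The pattern in which only $k$ is missing has density

$$
p(l_{-k})\,E(1-\pi_k\mid l_{-k})\prod_{s<k}\pi_s\prod_{s>k}\tilde\pi_s .
$$

Under the primed specification, $p'=p\prod_sw_s$ and $w_s\pi_s'=\pi_s$, so the same density is

$$
p(l_{-k})\,E(w_k-\pi_k\mid l_{-k})\prod_{s<k}\pi_s\prod_{s>k}w_s\tilde\pi'_s .
$$

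Equate the two, and take $D=E(1-\pi_k\mid L_{-k})$ and $u_s=\tilde\pi_s/(w_s\tilde\pi_s')$. ∎

The last lemma does not presuppose equal observed laws.

**Lemma S3.** *Under Assumption 1 or 2, fix an arm and a specification $(p,\pi)$. Let $p'=p\prod_kw_k$, where $w_k=1+g_k(l_k)$ is positive and bounded and $E(g_k\mid L_{-k})=0$. Then $p'$ is a density, and $(p',\pi')$ has the same observed law as $(p,\pi)$ if and only if $\pi_k'=\pi_k/w_k$ for every $k$ and every history.*

*Proof.* Integrating out one coordinate at a time shows that $p'$ has mass one. Label the items in the order asked. For a history $h$ of length $t$, let $q_h>0$ be the joint density of $h$, the values recorded up to $t$, and $l_{t+1},\dots,l_K$. The first $t$ response probabilities do not involve later outcomes, so

$$
\int q_h\,g_s\,d\mu_s=0,\qquad s>t. \tag{S3}
$$

We claim that if $\pi_s'=\pi_s/w_s$ for all $s\le t$, then $q_h'=q_h\prod_{s>t}w_s$ for all $h$ of length $t$. This holds for $t=0$. For the inductive step, let $h$ have length $t-1$. Then

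$$
q'_{(h,1)}=q_h\pi_t\prod_{s>t}w_s,\qquad q'_{(h,0)}=\prod_{s>t}w_s\int q_h(w_t-\pi_t)\,d\mu_t .
$$

By (S3), the last integral equals $\int q_h(1-\pi_t)\,d\mu_t=q_{(h,0)}$. This proves the claim, and $t=K$ gives sufficiency.

For necessity, suppose inductively that $\pi_s'=\pi_s/w_s$ for $s<t$. The observed density of the history $(h,1)$ and its recorded values is $\pi_t\int q_h\prod_{s>t}d\mu_s$. By the claim and (S3), its primed counterpart is $\pi_t'w_t\int q_h\prod_{s>t}d\mu_s$. Hence $\pi'_t=\pi_t/w_t$. ∎

### S2. Proofs of Theorem 1(i), Corollary 1 and Proposition 1

*Proof of Theorem 1(i).* Take a competing specification. By (S1), $W=\prod_k(1+g_k)$ with $E(g_k)=0$, and Lemma S2 applies in every arm with the same $g_k$.

Fix $k$ and let $f=E(g_k\mid L_{-k})$, which does not depend on the arm. By (S2) with $m=0$, in each arm the function $\operatorname{sign}(f)\in\{-1,0,1\}$ depends only on the items asked after $k$. No item follows $k$ in every arm, so (P) shows that $\operatorname{sign}(f)$ is constant. Since $E(f)=0$, we obtain $f=0$. Thus $p'$ has the form (2.2).

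By Lemma S3, such a $p'$ is compatible with the data exactly when the functions $\pi_k^\sigma/(1+g_k)$ are bounded away from zero and one. This is the stated constraint.

Under (2.1), every $g_k$ vanishes, so $p'=p$, and Lemma S3 gives $\pi'=\pi$. If (2.1) fails at $k$, a small multiple of a nonzero bounded $g_k$ with $E(g_k\mid L_{-k})=0$ satisfies the constraint and changes $p$. ∎

*Proof of Corollary 1.* Let $A$ consist of the wave containing $k$ and all earlier waves. The data on $A$ satisfy Assumption 1, with the same response probabilities and hence the same $g_k$. Every other item of $A$ precedes $k$ in some arm. The sign argument therefore gives $E(g_k\mid L_{A\setminus\{k\}})=0$, so $g_k=0$. As $k$ was arbitrary, $p'=p$, and Lemma S3 gives $\pi'=\pi$. ∎

*Proof of Proposition 1.* All observed cells have positive probability. It suffices to show that a direction $(\dot p,\dot\pi)$ along which they all have zero derivative is zero.

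Put $\gamma=\dot p/p$, and put $\gamma_k^\sigma=-\dot\pi_k^\sigma/\pi_k^\sigma$ at the history without nonresponse. Differentiating the density used in Lemma S1(a) gives $E(\gamma\mid L_A)=\sum_{k\in A}\gamma_k^\sigma$ for each initial segment $A$. Hence $\gamma=\sum_k\gamma_k^\sigma$ and $E(\gamma_k^\sigma)=0$. By (P), $\gamma_k^\sigma=\gamma_k$ does not depend on $\sigma$.

Differentiating the logarithm of the first density in the proof of Lemma S2 gives

$$
E(\gamma_k\mid L_{-k})=-D\sum_{s>k}\bigl(\gamma_s+\dot{\tilde\pi}_s/\tilde\pi_s\bigr).
$$

The sum depends only on items asked after $k$. The sign argument and (2.1) give $\gamma_k=0$, so $\dot p=0$.

If $\dot\pi\ne0$ in some arm, take the first position $t$ with $\dot\pi_t\ne0$ at some history $h$. Then $\dot q_h=0$, and the observed density $\pi_t\int q_h\prod_{s>t}d\mu_s$ has nonzero derivative. This is a contradiction. ∎

### S3. Proof of Theorem 2(i)

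It suffices to show that every competing specification has $W=\prod_kw_k$ with $E(g_k\mid L_{-k})=0$. The last two paragraphs of the proof of Theorem 1(i) then apply unchanged.

Consider first the design $\Sigma_m$, and write $[t]=\{1,\dots,t\}$. Here inequalities between items refer to their labels.

*Step 1: detached sets.* For $t\ge2m$, the set $[t]$ is an initial segment of $(1,\dots,K)$, with last $m$ items $\{t-m+1,\dots,t\}$. It is also an initial segment of the order that reverses the block $\{t-2m+1,\dots,t\}$, with last $m$ items $\{t-2m+1,\dots,t-m\}$. These two sets are disjoint, so $[t]$ is detached by Lemma S1(a) and (P). By symmetry, $\{t+1,\dots,K\}$ is detached for $t\le K-2m$. In the same way, $V\setminus\{k\}$ is detached for every end item $k$.

Lemma S1(b) now defines $w_k$ for every $k$. For end items it gives $E(g_k\mid L_{-k})=0$. For the other items it gives

$$
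E(g_k\mid L_{[k-1]})=0,\qquad E(g_k\mid L_{k+1},\dots,L_K)=0. \tag{S4}
$$

Thus (S4) holds for all $k$. The function $W/\prod_kw_k$ is free of each coordinate, so it is constant. By (S4), $E(\prod_kw_k)=1$, so the constant is one and

$$
M_{[t]}=\prod_{s\le t}w_s,\qquad t=1,\dots,K. \tag{S5}
$$

In particular, $a_s=w_s$ for all $s$ in the arm $(1,\dots,K)$.

*Step 2: neighbours on both sides.* Let $k$ not be an end item, and put $n=k+2m-1\le K$. In the order that reverses the block $\{k,\dots,n\}$, both $[n]\setminus\{k\}$ and $[n]$ are initial segments. The $m$ items immediately before $k$ are $k+1,\dots,k+m$. By Lemma S1(a) and (S5), in this arm

$$
a_k=\frac{M_{[n]}}{M_{[n]\setminus\{k\}}}=\frac{w_k}{E(w_k\mid L_{[n]\setminus\{k\}})}.
$$

The left side depends only on $l_k,\dots,l_{k+m}$. By (P), the denominator on the right depends only on $l_{k+1},\dots,l_{k+m}$. It therefore equals $E(w_k\mid L_{k+1},\dots,L_{k+m})$, which is one by (S4). Hence

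$$
E(g_k\mid L_{[n]\setminus\{k\}})=0. \tag{S6}
$$

*Step 3: all other items.* Apply Lemma S2 to this $k$ in the arm $(1,\dots,K)$. If $k<s\le k+m$, then $u_s$ is a function of $l_{[n]\setminus\{k\}}$. If $s>k+m$, it is a function of $l_{k+1},\dots,l_K$. By (S6) and (S4), $E(g_k\log u_s)=0$ in both cases. Summing over $s$ and using (S2),

$$
0=E(g_k\log U)=E\{D\,(U-1)\log U\}.
$$

As in the uniqueness argument for I-projections (Csiszár, 1975), the integrand is nonnegative and vanishes only where $U=1$. Hence $E(g_k\mid L_{-k})=0$, as required.

Now consider the second design. Since $K\ge m+2$, the first item of an order is not among the $m$ items immediately before the last. By Lemma S1(a), $W/M_{V\setminus\{k\}}$ is free of $l_j$ for each $j\ne k$. Thus $V\setminus\{k\}$ is detached, and Lemma S1(b) gives $E(g_k\mid L_{-k})=0$. The identity $W=\prod_kw_k$ follows as in Step 1. ∎

### S4. Proofs of Theorems 1(ii) and 2(ii)

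Let $m\ge0$, and suppose that no order asks $j$ more than $m$ places before $k$. For $m=0$, this means that $k$ always precedes $j$.

Let $(X_k,X_j)$ be a dependent binary pair with positive law $\nu$. Let $\nu'$ be a positive law with the same conditional law of $X_j$ given $X_k$, but a different marginal law of $X_k$. Put $L_k=X_k$, and put $L_j=X_j$ unless $K=3$. The remaining variables are independent of the pair and have the same positive law in both specifications.

- If $K\ge4$, they are $K-2$ binary outcomes, each dependent on another of them.
- If $K=3$, they form a dependent binary pair $(L_i,Z)$, and $L_j=(X_j,Z)$.

Condition (2.1) holds. For the four-level outcome, this is because the conditional probability matrix of $L_j$ given $(L_k,L_i)$ is a Kronecker product of two invertible matrices.

Let all indicators other than $R_k$ and $R_j$ be independent fair coins. In a given arm, let $a$ be the earlier and $b$ the later of $k$ and $j$. For a small constant $c>0$, define

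$$
\pi_a(x_a)=\frac{c}{\nu(x_a)},\qquad
\pi_b(x_b;R_a=0)=\frac{c}{\sum_{x_a}\nu(x_a,x_b)\{1-\pi_a(x_a)\}}.
$$

When $R_a=1$, let $\pi_b=1/2$ if $a=k$, and let $\pi_b=c/\nu(x_b\mid x_a)$ if $a=j$. The latter case arises only when $j$ is among the $m$ items immediately before $k$, so this dependence is permitted. Define $\pi'$ from $\nu'$ in the same way, with $c$ small enough that all these probabilities lie in $(0,1)$.

Under both specifications,

$$
\Pr(x_a,R_a=1)=c,\qquad \Pr(R_a=0,x_b,R_b=1)=c.
$$

Also, $\Pr(x_a,x_b,R_a=R_b=1)$ equals $c\,\nu(x_j\mid x_k)/2$ if $a=k$, and $c^2$ if $a=j$. These quantities agree in the two specifications and determine the observed law of the pair. The other variables are independent of $(X_k,X_j,R_k,R_j)$. Hence the observed laws agree in every arm, while the laws of $L_k$ differ. ∎

### S5. Proof of Theorem 3

(i) Necessity follows from (S1) and the relation $\pi_k'^\sigma=\pi_k^\sigma/w_k$. Conversely, given such functions $g_k$, put $p'=p\prod_kw_k$ and $\pi_k'^\sigma=\pi_k^\sigma/w_k$. Integrating backwards along $\sigma$ gives $p'(l_A)=p(l_A)\prod_{k\in A}w_k$ for each initial segment $A$, including $A=\emptyset$. Thus $p'$ is a density, and the densities $p(l_A)\prod_{k\in A}\pi_k^\sigma$ are unchanged. Under break-off, they determine the observed law.

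(ii) Suppose that the design has the stated property. A complete set $T$ for $L_k$ with at most $s$ elements lies in some $B_k^\sigma$. By (i), $E(g_k\mid L_T)=0$, so $g_k=0$. Hence $p'=p$ and $\pi'=\pi$.

Conversely, suppose that $|T|=s$, $k\notin T$, and no order asks all of $T$ before $k$. Take outcomes in $\{-1,1\}$, write $\chi_A=\prod_{i\in A}l_i$, and let

$$
p(l)=2^{-K}\Bigl\{1+\frac1{2K}\sum_{i\notin T}\chi_{T\cup\{i\}}\Bigr\}.
$$

This density is positive. For each $i\notin T$, the marginal density on $T\cup\{i\}$ is proportional to $1+\chi_{T\cup\{i\}}/(2K)$. Each member of that set therefore depends on the other $s$ members, and these are complete for it. These sets cover $V$, so $p$ belongs to the class in (ii).

For every $\sigma\in\Sigma$, the set $B_k^\sigma\cup\{k\}$ omits an element of $T$. Its marginal law is therefore uniform, and $E(L_k\mid L_{B_k^\sigma})=0$. Let all response probabilities before break-off equal $1/2$. By (i), the choice $g_k=l_k/4$, with all other $g_i=0$, gives a different target law with the same observed laws. ∎
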